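\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,enumerate,fullpage,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\str}{str}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pinf}{\mathscr{P}_{\infty}}
\newcommand{\PT}{\mathscr{P}_{\geqslant\bar T}}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\medskip}

\begin{document}

\title{Stability of piecewise rational LPV systems with two states and two rate-bounded parameters is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact stability criteria are known for second-order linear systems under arbitrary switching. We show that no exact algorithmic criterion exists under a bound on the rate of variation. Exponential stability is undecidable for Linear Parameter-Varying (LPV) systems with two states and two continuous rate-bounded parameters in a square, when the state matrix is a continuously differentiable piecewise rational function of the parameters. If the parameters of these systems may also jump, it is undecidable whether some minimum dwell-time ensures stability, and the least such dwell-time has no computable upper bound. Stability remains undecidable for polynomial dependence on a box, with two states and an unrestricted number of parameters. In contrast, for two states and one continuous rate-bounded parameter in an interval, a periodic trajectory always attains the worst growth rate. This property fails with two parameters.
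\end{abstract}

\section{Introduction}

Linear Parameter-Varying (LPV) models underlie gain-scheduled control, and their stability depends on how fast the parameters move \cite{Shamma,Wu}. Building on \cite{Briat15}, Briat and Khammash \cite{BK} studied parameters that obey a rate bound between jumps separated by a dwell-time. They gave sufficient stability conditions and, through sum of squares programming, upper bounds on the least dwell-time that preserves stability. When such conditions are infeasible, one does not learn whether the system is unstable, even if it has only two states, as their first example does. This raises the question of whether an exact test exists, at least for second-order systems.

There are reasons to expect one. Under arbitrary switching, the stability of planar systems is characterized by a single worst-case trajectory \cite{PR,Boscain,ML}. Periodic switching laws determine stability up to dimension three, and a counterexample of Morris shows that they cease to do so in dimension four; see \cite{BM}. For rate-bounded parameters, converse Lyapunov theorems hold and periodic trajectories approximate the worst growth rate \cite{Wirth}. The known undecidability results involve many states or nonlinear dynamics. They concern the boundedness of matrix products \cite{BT}, uniform Lyapunov stability of continuous-time switched systems in dimension $94$ \cite{Unif}, and the stability of piecewise affine maps \cite{BBKPT} and of polynomial vector fields \cite{Korda,SLL}.

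The objective of this paper is to answer the question negatively. We prove that exponential stability is undecidable with two states, two continuous rate-bounded parameters and a piecewise rational state matrix (Theorem~\ref{th:main}). The state dimension is the least possible. When jumps are allowed, no algorithm decides whether the least dwell-time is finite, and no computable function bounds it when it is (Corollary~\ref{cor:dwell}). Undecidability extends to two-state polynomial systems on boxes when the number of parameters is unrestricted (Theorem~\ref{th:poly}). We also determine where the periodic worst case of the planar theory is lost. In the absence of jumps, it exists for one parameter in an interval (Theorem~\ref{th:one}) and may not exist for two (Corollary~\ref{cor:periodic}). We do not settle decidability for one parameter, for affine dependence, or for a prescribed finite dwell-time.

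The difficulty is that the state equation is linear and planar, while the parameters obey no equation at all. We build a system that loses energy unless both parameters move at full speed along a polygonal path, whose turning points are dictated by the direction of the state. Successive turning points satisfy a second-order recurrence, which can be made to simulate any reversible Turing machine. Several ingredients are borrowed. The energy function comes from the worst-case construction of \cite{PR,Boscain,ML}. The coding of tapes by points of the plane is due to Moore \cite{Moore}, and the use of immortality to prove that stability is undecidable follows \cite{BBKPT}. The transition from two to three dimensions, counted here as the parameters together with the direction of the state, parallels the one found in \cite{AMP} for reachability in systems with piecewise constant derivatives.

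\medskip
\noindent\textbf{Outline.} Section~\ref{sec:prelim} contains the definitions and the two cited theorems that we use. Section~\ref{sec:main} proves the results and Section~\ref{sec:ex} illustrates them.

\medskip
\noindent\textbf{Notations.} The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. We write $t_+=\max\{t,0\}$. A box is a product of compact intervals. Constant functions count as periodic. Relations involving time derivatives hold almost everywhere.

\section{Preliminaries}\label{sec:prelim}

\subsection{LPV systems}

We consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=A(\rho(t))x(t),\qquad x(t)\in\mathbb{R}^n,
\end{equation}
where $A$ is continuous on a box $\mathcal P\subset\mathbb{R}^N$. Its transition matrix from time $0$ is $\Phi_\rho(t)$. Given a rate bound $\nu>0$, let
\[
\Pinf=\{\rho:[0,\infty)\to\mathcal P\ :\ \rho\text{ is Lipschitz and }|\dot\rho_i|\le\nu,\ i=1,\dots,N\}.
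\]
The larger family $\PT$ also permits jumps, at instants that are at least $\bar T$ apart.

The system is \emph{exponentially stable} over a family if there are $C,\alpha>0$ such that $\|\Phi_\rho(t)\|\le Ce^{-\alpha t}$ for all $t\ge0$ and all $\rho$ in the family. It is \emph{asymptotically stable} if the matrices $\Phi_\rho(t)$ are uniformly bounded and tend to zero for each $\rho$. Requiring $\rho$ to be differentiable everywhere between jumps, as in \cite{BK}, does not affect exponential stability, because mollification preserves the range and rate bounds. By submultiplicativity, the \emph{growth rate}
\[
\lambda=\lim_{t\to\infty}\frac1t\log\sup_{\rho\in\Pinf}\|\Phi_\rho(t)\|
\]
exists, and it is negative exactly when the system is exponentially stable over $\Pinf$.

Let $T_{\min}\in[0,\infty]$ be the infimum of those $\bar T$ for which the system is exponentially stable over $\PT$. Then
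\begin{equation}\label{eq:Tmin}
T_{\min}<\infty\quad\Longleftrightarrow\quad\lambda<0 .
\end{equation}
Indeed, $\Pinf\subset\PT$, and a bound $Ce^{-\alpha t}$ with $C\ge1$ between jumps gives exponential stability for every $\bar T>(\log C)/\alpha$.

The inputs of our decision problem are as follows. A \emph{rational spline} on $\mathcal P$ is a function given by an expression built from the coordinates and rational constants by sums, products, reciprocals of functions that are positive on $\mathcal P$, and the map $t\mapsto t_+^2$. It is continuously differentiable and piecewise rational. A $C^1$ piecewise polynomial of one variable, with finitely many rational knots $t_j$ and rational coefficients, is a polynomial plus polynomial multiples of the $(t-t_j)_+^2$. Applying it to a rational spline therefore gives a rational spline.

\subsection{Planar curves and Turing machines}

The positive result uses the following form of the Poincar\'e--Bendixson theorem.

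\begin{theorem}[{\cite[Corollary 2.5]{BM}}]\label{th:BM}
Let $Z$ be a compact space homeomorphic to a subset of the two-dimensional sphere. Let $\mathfrak X$ be a nonempty set of continuous curves $[0,\infty)\to Z$ that is compact for locally uniform convergence and invariant under forward time shifts. Assume that, whenever two curves of $\mathfrak X$ agree at a time $t$, the curve that follows the first up to $t$ and the second afterwards is in $\mathfrak X$. Then $\mathfrak X$ contains a periodic curve.
\end{theorem}

The negative results use Turing machines. A \emph{configuration} consists of a state $\varsigma$ and an arbitrary tape $(a_j)_{j\in\mathbb Z}$, with the head at position $0$. Depending on $(\varsigma,a_0)$, the machine either halts or perform one step. A step updates the state and either rewrites $a_0$ or shifts the tape by one cell. The machine is \emph{reversible} if its partial one-step map is injective. It is \emph{immortal} if some configuration never halts, and \emph{mortal} otherwise. The following theorem strengthens one of Hooper \cite{Hooper}.

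\begin{theorem}[\cite{KO}]\label{th:KO}
It is undecidable whether a given reversible Turing machine is immortal.
\end{theorem}

For each $m$, one can decide whether some configuration runs for $m$ steps. By compactness, the runs of a mortal machine have bounded length. Mortality is therefore semidecidable.

\section{Main results}\label{sec:main}

Section~\ref{sec:one} treats one parameter. Section~\ref{sec:family} reduces the stability of a family of two-parameter systems to a recurrence, and Section~\ref{sec:undec} programs that recurrence. The consequences are drawn in Sections~\ref{sec:conn} and~\ref{sec:comp}.

\subsection{Stability with one parameter}\label{sec:one}

The next proof combines Theorem~\ref{th:BM} with parameter-dependent extremal norms in the sense of Wirth \cite{Wirth}, whose construction we include.

\begin{theorem}[One parameter]\label{th:one}
Let $n=2$ and $N=1$. There exist $L>0$, an $L$-periodic $\rho\in\Pinf$ and a nonzero solution of \eqref{eq:sys} such that $x(L)=\pm e^{\lambda L}x(0)$ and the argument of $x$ changes by $0$ or $\pm\pi$ over $[0,L]$. In particular, the system is exponentially stable over $\Pinf$ if and only if its solutions tend to zero for every periodic $\rho\in\Pinf$.
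\end{theorem}

\begin{proof}
Suppose first that the matrices $A(\theta)$ have a common real eigenvector. They are then triangular in a fixed basis. If $a^*$ is the largest value of a diagonal entry, then $\|\Phi_\rho(t)\|\le C(1+t)e^{a^*t}$. Hence $\lambda=a^*$, and a constant $\rho$ with a real eigenvector has the required properties.

Suppose now that there is no common real eigenvector. Replacing $A$ by $A-\lambda I$, we assume that $\lambda=0$. For $0<\delta\le1$, let
\[
V_\delta(\theta,x)=c_\delta\sup\{e^{-\delta t}|\Phi_\rho(t)x|:\ t\ge0,\ \rho\in\Pinf,\ \rho(0)=\theta\},
\]
where $c_\delta$ makes the supremum over $\theta\in\mathcal P$ and $|x|=1$ equal to one. This is a norm in $x$, and $e^{-\delta t}V_\delta(\rho(t),x(t))$ is nonincreasing along solutions. The parameter can go from $\theta$ to $\theta'$ in time $|\theta-\theta'|/\nu$, with transition matrix $I+O(|\theta-\theta'|)$. The $V_\delta$ are therefore uniformly Lipschitz on bounded sets. As $\delta\to0$, a subsequence converges to a continuous nonzero function $V$ that is a seminorm in $x$ and is nonincreasing along solutions.

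The kernels $\mathcal N(\theta)$ of these seminorms satisfy $\Phi_\rho(t)\mathcal N(\rho(0))\subset\mathcal N(\rho(t))$. They all have the same dimension, which is less than two. Suppose that it is one. Constant parameters show that $A(\theta)\mathcal N(\theta)\subset\mathcal N(\theta)$. A solution starting in $\mathcal N(\rho(0))$ thus has $\dot x$ parallel to $x$ and stays on a fixed line. So $\mathcal N$ is constant, which gives a common eigenvector. We conclude that $V(\theta,x)$ is bounded above and below by positive multiples of $|x|$.

Let $\mathfrak X$ consist of the curves $t\mapsto(\rho(t),\mathbb{R}x(t))$ in the annulus $\mathcal P\times\mathbb{RP}^1$ that come from solutions along which $V$ is a positive constant. For each $t$, some nonzero solution has constant $V$ on $[0,t]$, since otherwise compactness would give a uniform contraction and $\lambda<0$. Passing to the limit shows that $\mathfrak X$ is nonempty. It is compact and shift invariant, and rescaling $x$ shows that it is closed under concatenation. By Theorem~\ref{th:BM}, it contains a periodic curve.

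If $\mathfrak X$ contains curves with arbitrarily small periods, then it contains a constant curve by compactness. Otherwise, the least period is attained. The corresponding closed curve is simple, because a shorter loop could be repeated periodically. A simple closed curve in an annulus has winding number $0$ or $\pm1$, so the argument of $x$ changes by $0$ or $\pm\pi$. In both cases $x(L)=\pm x(0)$, since $V$ is constant.
\end{proof}

\subsection{Stability of a family of systems with two parameters}\label{sec:family}

From now on, $\nu=1$ unless stated otherwise. We start from two matrices that are marginally stable under arbitrary switching:
\[
B_+=\begin{bmatrix}1&-4\\2&-5\end{bmatrix},\qquad
B_-=\begin{bmatrix}-5&-4\\2&1\end{bmatrix}.
\]
Let $\Delta(\xi)=\xi_1^2-2\xi_1\xi_2-2\xi_2^2$. The two sectors $\mathcal C_\pm=\{\xi\ne0:\pm\Delta(\xi)\ge0\}$ meet along the lines $\xi_1=(1\pm\sqrt3)\xi_2$.

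\begin{lemma}\label{lem:W}
There is a positive $C^1$ function $W$ on $\mathbb{R}^2\setminus\{0\}$, homogeneous of degree two, such that
\[
d_\pm(\xi):=-\tfrac12\langle\nabla\log W(\xi),B_\pm\xi\rangle
\]
is nonnegative and vanishes exactly on $\mathcal C_\pm$. Moreover, $\det[\xi,B_\pm\xi]>0$ on $\mathcal C_\pm$, and the flow of $B_\pm$ crosses $\mathcal C_\pm$ in time $\tau=\frac12\log(2+\sqrt3)=0.6584\ldots$
\end{lemma}

\begin{proof}
We have $\det[\xi,B_\pm\xi]=2Q_\pm$, where $Q_\pm=(\xi_1\mp\xi_2)(\xi_1\mp2\xi_2)$ is positive on $\mathcal C_\pm$. Under $B_+$, the forms $\xi_1-\xi_2$ and $\xi_1-2\xi_2$ decay as $e^{-t}$ and $e^{-3t}$. Under $B_-$, the same is true of $\xi_1+2\xi_2$ and $\xi_1+\xi_2$. In each case, the ratio of the two forms is multiplied by $2+\sqrt3$ across the sector, which gives $\tau$.

On $\mathcal C_\pm$, let $W$ be the first integral $W_\pm$ of $B_\pm$, where
\[
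W_+=\frac{(\xi_1-\xi_2)^3}{\xi_1-2\xi_2},\qquad
W_-=\frac{(\xi_1+2\xi_2)^3}{4(\xi_1+\xi_2)},\qquad
W_+-W_-=\frac{3\Delta^2}{4(\xi_1+\xi_2)(\xi_1-2\xi_2)}.
\]
The last identity shows that $W$ is $C^1$. Since $B_+-B_-=\diag(6,-6)$, differentiation gives $d_\pm=0$ and $d_\mp=6|\Delta|/Q_\pm$ on $\mathcal C_\pm$.
\end{proof}

Let $\rho=(r,s)\in\mathcal P=[-\frac14,\frac14]^2$. Define the odd $C^2$ function $\sigma$ by $\sigma(u/10)=(15u-10u^3+3u^5)/8$ for $|u|\le1$ and $\sigma(t)=\sign t$ for $|t|\ge\frac1{10}$. Its derivative is positive on $(-\frac1{10},\frac1{10})$. Set
\[
\beta=\frac{1+\sigma}2,\quad \hat\beta(r)=\beta\left(2r-\tfrac1{10}\right),\quad
\chi(r)=\sigma(2r)^3,\quad g(r)=1+r+\frac{\beta(r)r^2}{1-r}.
\]
The function $\hat\beta$ rises from $0$ to $1$ on $[0,\frac1{10}]$, and $\chi'$ is nonnegative and vanishes for $|r|\ge\frac1{20}$. We have $g(r)=1+r$ for $r\le-\frac1{10}$ and $g(r)=1/(1-r)$ for $r\ge\frac1{10}$, and $g'\ge1-\beta+\beta(1-r)^{-2}>0$. Put $\varphi=g'/g$ and $G=\diag(g^3,g^{-3})$.

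The family depends on two continuous functions $\Lambda:\mathbb R\to[1,\frac65]$ and $\Pi:\mathbb R\to[0,\infty)$, where the zero set $\mathcal I$ of $\Pi$ lies in $[\frac38,\frac25]$. With
\begin{equation}\label{eq:w}
Y=\frac{1-r-s\sigma(s)}2,\qquad
\omega=\frac{\Lambda(Y)-1}{1+\hat\beta(r)(\Lambda(Y)-1)},\qquad
w=\frac{\beta'(r)}{100}+\omega\hat\beta'(r),
\end{equation}
the state matrix is
\begin{equation}\label{eq:A}
\begin{aligned}
A(r,s)={}&G(r)^{-1}\left[\left(\tfrac12\varphi(r)+\beta(-s)w\right)B_++\left(\tfrac12\varphi(r)+\beta(s)w\right)B_-\right]G(r)\\
&+\left[\eps\chi'(r)s\sigma(s)-\eps|\chi(r)|-\hat\beta'(r)\Pi(Y)\right]I .
\end{aligned}
\end{equation}
The matrix $G$ makes $\dot r$ act as a switch between $B_+$ and $B_-$. The terms in $\eps$ force $s$ to move at full speed. The term $w$ advances the next switch, and $\Pi$ damps unwanted paths. We show that stability is governed by the recurrence
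\begin{equation}\label{eq:rec}
(y_{k-1}+y_k)(y_k+y_{k+1})=c\,\Lambda(y_k),\qquad y_k\in\mathcal I,
\end{equation}
where $c=e^{1/100-\tau}=0.52284\ldots$

\begin{proposition}\label{prop:family}
There are a rational $\eps>0$ and an integer $K$, independent of $\Lambda$ and $\Pi$, for which the system \eqref{eq:sys}, \eqref{eq:A} has the following properties.
\begin{enumerate}[(a)]
\item We have $\|\Phi_\rho(t)\|\le K$ for all $\rho\in\Pinf$ and $t\ge0$. The system is exponentially stable over $\Pinf$ if the rate bound is lowered to any $\nu<1$.
\item If \eqref{eq:rec} has no solution indexed by $\mathbb Z$, the system is exponentially stable over $\Pinf$.
\item If \eqref{eq:rec} has such a solution, the system is not asymptotically stable over $\Pinf$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: energy balance.} Let $x$ be a nonzero solution and $\xi=G(r)x$. We have $\dot GG^{-1}=\varphi\dot r(B_+-B_-)/2$. Up to the scalar term in \eqref{eq:A}, the vector $\xi$ is therefore driven by $m_+B_++m_-B_-$, where
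\[
m_\pm=\varphi(r)\frac{1\pm\dot r}2+\beta(\mp s)w\ge0 .
\]
The function $U=\frac12\log W(\xi)+\eps\chi(r)s$ satisfies
\begin{equation}\label{eq:U}
\dot U=-D-\hat\beta'(r)\Pi(Y)-\eps\left(|\chi(r)|-\chi(r)\dot s\right)+\eps\Gamma,
\end{equation}
with
\[
D=m_+d_+(\xi)+m_-d_-(\xi)\ge0,\qquad \Gamma=\chi'(r)\,s\,(\sigma(s)+\dot r).
\]
Only the last term of \eqref{eq:U} can be positive.

Call $(r,s,\xi/|\xi|)$ a \emph{motion}. Its equations do not involve $\eps$ or $\Pi$. To obtain estimates independent of $\Lambda$ as well, define a \emph{relaxed motion} by letting $\omega$ in \eqref{eq:w} be any measurable function of time with values in $[0,\frac15]$. The equations of motion and $D$ are affine in $(\dot r,\dot s,\omega)$, with continuous coefficients. Hence every sequence of relaxed motions on intervals exhausting $\mathbb R$ has a subsequence that converges to a relaxed motion on $\mathbb R$, locally uniformly for the states and weakly-$*$ for $(\dot r,\dot s,\omega)$. The integrals of $D$ over bounded intervals converge along it.

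\emph{Step 2: relaxed motions on $\mathbb R$ with $D=0$.} In the interior of $\mathcal C_\pm$ we have $d_\mp>0$. Thus $m_\mp=0$, that is,
\begin{equation}\label{eq:forced}
\dot r=\pm1,\qquad\beta(\pm s)w=0 .
\end{equation}
On the boundary lines, both matrices turn $\xi$ counterclockwise. Since $m_++m_-\ge\varphi$, the angular velocity of $\xi$ is bounded below by a positive constant. So $\xi$ crosses the two sectors alternately, and $\int m_\pm\,dt=\tau$ over a crossing of $\mathcal C_\pm$.

During a crossing, $r$ traverses an interval $[r_1,r_2]$ at unit speed, so $\int w\,dt\le\frac1{100}+\frac15$. It follows that
\[
\log\frac{g(r_2)}{g(r_1)}\ge\tau-0.21>0.44>\log\frac{40}{27}.
\]
Now $g(\frac14)/g(-\frac1{10})=g(\frac1{10})/g(-\frac14)=\frac{40}{27}$. Therefore $r_1<-\frac1{10}$ and $r_2>\frac1{10}$. Since $w>0$ for $|r|<\frac1{10}$, \eqref{eq:forced} and continuity show that, whenever $|r|<\frac1{10}$,
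\begin{equation}\label{eq:good}
\left(\xi\in\operatorname{int}\mathcal C_+\ \text{and}\ s\le-\tfrac1{10}\right)\quad\text{or}\quad
\left(\xi\in\operatorname{int}\mathcal C_-\ \text{and}\ s\ge\tfrac1{10}\right).
\end{equation}

\emph{Step 3: the dissipation dominates $\Gamma$.} We claim that there are $H,\delta>0$ such that every relaxed motion with $|r(t)|\le\frac1{20}$ and $\int_{t-H}^{t+H}D<\delta$ satisfies, at time $t$,
\[
(s<0\ \text{and}\ d_-\ge\delta)\quad\text{or}\quad(s>0\ \text{and}\ d_+\ge\delta).
\]
Otherwise, take counterexamples centered at $t=0$ with $H=j$ and $\delta=1/j$. A subsequence converges to a relaxed motion with $D=0$. By \eqref{eq:good} at time $0$, its terms are not counterexamples for large $j$. This proves the claim.

In the first alternative, $\Gamma\le\chi'(r)|s|(1-\dot r)$ and $D\ge\delta\varphi(r)(1-\dot r)/2$. The second alternative is symmetric. In both, $\Gamma\le C_0D$ for an absolute constant $C_0$. This inequality also holds when $|r|>\frac1{20}$, since then $\Gamma=0$.

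On an interval $[0,t]$, the remaining instants $t'$ are within $H$ of an endpoint or satisfy $\int_{t'-H}^{t'+H}D\ge\delta$. By Fubini's theorem, they have measure at most $2H+(2H/\delta)\int_0^tD$. As $\Gamma$ is bounded, there is an absolute integer $C_1\ge1$ with
\[
\int_0^t\Gamma\le C_1\left(1+\int_0^tD\right).
\]
Choose $\eps=1/(2C_1)$ and define the loss
\[
\ell=\tfrac12D+\hat\beta'(r)\Pi(Y)+\eps\left(|\chi(r)|-\chi(r)\dot s\right)\ge0 .
\]
Then \eqref{eq:U} gives $U(t)-U(0)\le\frac12-\int_0^t\ell$. The difference $U-\log|x|$ is bounded independently of $\Lambda$ and $\Pi$. Hence, for an absolute integer $K$,
\begin{equation}\label{eq:loss}
|x(t)|\le K\exp\left(-\int_0^t\ell\right)|x(0)| .
\end{equation}
Call a motion \emph{lossless} if $\ell=0$. Fix $\Lambda$ and $\Pi$, and suppose that there is no lossless motion on $\mathbb R$. By the compactness argument of Step 1, applied to the motions of this system, $\int\ell$ has a positive lower bound over all intervals of some fixed length. Then \eqref{eq:loss} gives exponential stability. For $\nu<1$, there is no lossless motion by \eqref{eq:forced}. This proves (a).

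\emph{Step 4: lossless motions.} A lossless motion on $\mathbb R$ has the form found in Step 2 and satisfies $\dot s=\sign r$. By \eqref{eq:forced} and \eqref{eq:good}, it has $\Gamma=0$, so $U$ is constant. Let $t_k$ be the successive zeros of $r$, and write $|s(t_k)|=1-2y_k$. The signs of the $s(t_k)$ alternate, and $s$ is monotone with unit speed on $[t_k,t_{k+1}]$. The largest value of $|r|$ on this interval is therefore
\[
\tfrac12(t_{k+1}-t_k)=\tfrac12\left(|s(t_k)|+|s(t_{k+1})|\right)=1-y_k-y_{k+1}.
\]
Thus, during a crossing of $\mathcal C_+$, the parameter follows the \emph{sweep}
\begin{equation}\label{eq:sweep}
\dot r=1,\qquad -(1-y_{k-1}-y_k)\le r\le1-y_k-y_{k+1},\qquad s=|r|-(1-2y_k).
\end{equation}
During a crossing of $\mathcal C_-$, it follows the image of such a sweep under $\rho\mapsto-\rho$. In both cases $Y=y_k$ for $0\le r\le\frac1{10}$, and so $\Pi(y_k)=0$. On the same interval, $\omega\hat\beta'$ is the derivative in $r$ of $\log(1+\hat\beta(r)(\Lambda(y_k)-1))$. Integrating $m_\pm=\varphi+w$ over the sweep gives
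\begin{equation}\label{eq:phase}
\int m_\pm\,dt=-\log\left[(y_{k-1}+y_k)(y_k+y_{k+1})\right]+\frac1{100}+\log\Lambda(y_k).
\end{equation}
This integral equals $\tau$, which is \eqref{eq:rec}. Together with Step 3, this proves (b).

Conversely, let $y_{k-1},y_k,y_{k+1}\in[\frac38,\frac25]$ satisfy \eqref{eq:rec}. The sweep \eqref{eq:sweep} lies in $\mathcal P$ and starts and ends with $|r|\ge\frac15$. It has $s\le-\frac1{10}$ when $|r|\le\frac1{10}$. Hence $m_-=0$, $\Gamma=0$ and \eqref{eq:phase} holds. If $\xi$ starts on the line where it enters $\mathcal C_+$, it reaches the other line exactly at the end of the sweep, with $U$ constant. The same holds for the opposite sweep and $\mathcal C_-$. For a solution of \eqref{eq:rec}, sweeps in alternating directions join continuously. They give a solution of \eqref{eq:sys} with constant $U$, which proves (c).
\end{proof}

\subsection{Undecidability with two parameters}\label{sec:undec}

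We will take $\Lambda(y)=3\gamma_jy$ on each of finitely many intervals. With $\mu=3c=1.5685\ldots$ and $y=\mu z$, the recurrence \eqref{eq:rec} becomes
\begin{equation}\label{eq:z}
(z_{k-1}+z_k)(z_k+z_{k+1})=\gamma(z_k)z_k,\qquad z_k\in\bigcup_jI_j,
\end{equation}
where $\gamma=\gamma_j$ on $I_j$. In the coordinates $p=z_k+z_{k+1}$ and $q=z_{k+1}/p$, we have $z_k=p(1-q)$ and $z_{k+1}=pq$. One step of the recurrence is then
\[
S_\gamma(p,q)=(\gamma q,\ 1-p/\gamma),\qquad\gamma=\gamma(pq),
\]
which is affine for each value of $\gamma$. Let $\mathcal W=(0.249,0.251)$.

\begin{proposition}\label{prop:sim}
From a reversible Turing machine, one can compute finitely many disjoint closed intervals $I_j\subset\mathcal W$, such that the $\mu I_j$ have rational endpoints, and rationals $\gamma_j\in[0.988,1.013]$, with the following property: \eqref{eq:z} has a solution indexed by $\mathbb Z$ if and only if the machine is immortal.
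\end{proposition}

\begin{proof}
\emph{Step 1: coding.} Number the states and the symbols from $0$, let $M$ exceed all these numbers, and put $b=100M$. Distances in this proof are in the maximum norm. The \emph{code} of a configuration is
\[
X=(\varsigma b^2+u,\ v/b),\qquad u=\sum_{j\ge0}a_jb^{-2j},\qquad v=\sum_{j\ge0}a_{-1-j}b^{-2j},
\]
and its \emph{type} is $i=(\varsigma,a_0,a_{-1})$. The codes of type $i$ lie within $Mb^{-2}$ of the code $X^i=(\varsigma b^2+a_0,a_{-1}/b)$, which is the center of the rectangle
\[
R_i=\{(\varsigma b^2+u,\ v/b):\ |u-a_0|\le\tfrac13,\ |v-a_{-1}|\le\tfrac13\}.
\]
For a nonhalting type $i$, one step updates $\varsigma$ and replaces $(u,v)$ by one of
\begin{equation}\label{eq:ops}
(u-a_0+a_0',\ v),\qquad(b^2(u-a_0),\ a_0+v/b^2),\qquad(a_{-1}+u/b^2,\ b^2(v-a_{-1})).
\end{equation}
This defines a rational affine map $F_i$ of the plane, with linear part $\diag(\kappa_i,1/\kappa_i)$ and $\kappa_i\in\{1,b^2,b^{-2}\}$. We record two facts.

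\begin{enumerate}[(F1)]
\item If $X_k\in R_{i_k}$ and $X_{k+1}=F_{i_k}X_k$ for all $k\ge0$, then the machine is immortal.
\item On a rectangle containing all the codes, a $C^1$ function whose two partial derivatives have absolute values in $[0.4h,0.6h]$, for some $h>0$, is injective on the codes.
\end{enumerate}

For (F1), associate an infinite string $\str(u)$ with each real $u$. If $u$ is within $\frac13$ of a symbol $a$, the string is $a$ followed by $\str(b^2(u-a))$. Otherwise, it consists of zeros. Decode a point of $R_i$ as the configuration with state $\varsigma$ and half-tapes $\str(u)$ and $\str(v)$. The maps \eqref{eq:ops} act on these strings as the machine does. The new value of $u$ has modulus at most $b^2/3$, so a rectangle containing the image has the correct state. The decoded configurations thus form an infinite run.

For (F2), let $\varpi$ be the largest weight, in the code, of a state or symbol at which two configurations differ. Their codes differ by at least $\varpi(1-Mb^{-2})$ in one coordinate and by at most $\varpi M/b=\varpi/100$ in the other. The mean value theorem gives the claim.

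\emph{Step 2: one cycle for each type.} Let $L\ge8$ be a multiple of four. Choose rationals $\bar z_0,\bar z_1\in\mathcal W$ and, for each nonhalting type $i$, rationals $\bar z^i_2,\dots,\bar z^i_{L-1}\in\mathcal W$. Call all these numbers \emph{nodes}. Put $\bar z^i_0=\bar z^i_L=\bar z_0$ and $\bar z^i_1=\bar z^i_{L+1}=\bar z_1$, so that each type has a directed cycle of nodes. We require that
\begin{equation}\label{eq:prod}
\prod_{j=1}^{L/2}\bar z^i_{2j-1}/\bar z^i_{2j}=\kappa_i ,
\end{equation}
that the nodes be distinct, and that, for all nodes $z',z''$, all $i$ and $1\le k\le L$,
\begin{equation}\label{eq:generic}
(z'+\bar z^i_k)(\bar z^i_k+z'')=(\bar z^i_{k-1}+\bar z^i_k)(\bar z^i_k+\bar z^i_{k+1})
\ \Longrightarrow\ \{z',z''\}=\{\bar z^i_{k-1},\bar z^i_{k+1}\}.
\end{equation}
Such a choice exists. For large $L$, the equations \eqref{eq:prod} have solutions in $\mathcal W$. Each equation can be solved rationally for any one of the $L-2\ge6$ nodes that belong only to its cycle. Rational points are therefore dense in the solution set, and any five nodes can be varied independently within it. Each equality that we must exclude is a polynomial equation in at most five nodes, and it is not an identity, by unique factorization. So it defines a closed nowhere dense subset of the solution set. Suitable rational nodes can be found by enumeration.

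\emph{Step 3: realizing the maps $F_i$.} Let $O$ be the point $(p,q)$ that corresponds to the pair $(\bar z_0,\bar z_1)$. Put $E(X)=O+hX$ for a small rational $h>0$. We modify the cycle of type $i$ into a sequence $z^i_0,\dots,z^i_{L+1}$. Let $(z^i_0,z^i_1)$ correspond to $E(X^i)$, and let $(z^i_L,z^i_{L+1})$ correspond to $E(F_iX^i)$. Keep $z^i_k=\bar z^i_k$ for $3\le k\le L-1$, and determine $z^i_2$ from
\begin{equation}\label{eq:prod2}
\frac{z^i_L+z^i_{L+1}}{z^i_0+z^i_1}\prod_{j=1}^{L/2}\frac{z^i_{2j-1}}{z^i_{2j}}=\kappa_i .
\end{equation}
These numbers are rational and differ from the nodes by at most a constant times $h$. Define
\[
\gamma^i_k=(z^i_{k-1}+z^i_k)(z^i_k+z^i_{k+1})/z^i_k,\qquad1\le k\le L .
\]
For small $h$, all the $z^i_k$ are in $\mathcal W$, which gives $\gamma^i_k\in[0.988,1.013]$.

The map $S^i=S_{\gamma^i_L}\circ\dots\circ S_{\gamma^i_1}$ sends $E(X^i)$ to $E(F_iX^i)$. The linear part of $S_{\gamma'}\circ S_\gamma$ is $-\diag(\gamma'/\gamma,\gamma/\gamma')$. The product of the ratios $\gamma^i_{2j}/\gamma^i_{2j-1}$ telescopes to the left side of \eqref{eq:prod2}, and $L/2$ is even. So $S^i$ has the same linear part as $F_i$, and
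\begin{equation}\label{eq:conj}
S^i\circ E=E\circ F_i .
\end{equation}

Start at $E(X)$, where $X$ is a code of type $i$, and generate $z_0,\dots,z_{L+1}$ with the coefficients $\gamma^i_1,\dots,\gamma^i_L$. For $1\le k\le L$, let $K^i_k$ be the compact set of values of $z_k$ obtained as $X$ varies. It shrinks to $\bar z^i_k$ as $h\to0$. For small $h$, these sets are pairwise disjoint. This is clear for sets near different nodes. For the sets $K^i_1$, it follows from (F2) applied to $(pq)\circ E$. For the sets $K^i_L$, it follows from \eqref{eq:conj}, from (F2) applied to $(p(1-q))\circ E$, and from reversibility.

Cover each $K^i_k$ by a finite union $J^i_k\subset\mathcal W$ of closed intervals with endpoints in $\mu^{-1}\mathbb Q$. Choose the $J^i_k$ pairwise disjoint, with $J^i_k$ within $hMb^{-2}$ of $K^i_k$. This is effective, because truncating the tapes approximates $K^i_k$ to any precision. The $I_j$ are the components of the $J^i_k$, and $\gamma=\gamma^i_k$ on $J^i_k$.

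By \eqref{eq:conj}, a run of $m$ steps gives a sequence $z_0,\dots,z_{mL+1}\in\mathcal W$ that satisfies \eqref{eq:z} for $1\le k\le mL$. If the machine is immortal, shifting such sequences and using compactness gives a solution indexed by $\mathbb Z$.

\emph{Step 4: every solution comes from a run.} Consider a solution of \eqref{eq:z} indexed by $\mathbb Z$. Each term is close to exactly one node. If $h$ is small enough, \eqref{eq:generic} shows that the two neighbors of a term in $J^i_k$ are close to $\bar z^i_{k-1}$ and $\bar z^i_{k+1}$, in one order or the other. No ordered pair of nodes is both an edge and a reversed edge of the cycles, so the order is the same throughout. Since \eqref{eq:z} is invariant under reversal, we may assume that it is the forward order.

A term in $J^i_k$ with $k\le L-2$ is then followed by one in $J^i_{k+1}$. A term in $J^i_{L-1}$ is followed by one in some $J^{i'}_L$. The predecessor of the latter must be close to $\bar z^{i'}_{L-1}$, so $i'=i$. A term in $J^i_L$ is followed by one in some $J^{i'}_1$. Thus the solution is a concatenation of blocks in $J^i_1\times\dots\times J^i_L$.

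Let $z_1,\dots,z_L$ be such a block, let $z_0$ be the preceding term, and let $E(X)=(p,q)$ correspond to $(z_0,z_1)$. By \eqref{eq:conj}, the point associated with the next block is $F_iX$. It remains to show that $X\in R_i$. With $\gamma=\gamma^i_1$, we have
\[
(z_1,z_2)=(pq,\ q(\gamma-p)),\qquad
(p,q)=\left(\frac{\gamma z_1}{z_1+z_2},\ \frac{z_1+z_2}\gamma\right).
\]
The first map is $2$-Lipschitz on $[0.4,0.6]^2$, so $J^i_k$ is within $3hMb^{-2}$ of $z^i_k$ for $k=1,2$. The second is $3$-Lipschitz on $\mathcal W^2$, so $X$ is within $9Mb^{-2}<1/(3b)$ of $X^i$. Hence $X\in R_i$, and the machine is immortal by (F1).

The requirements on $h$ amount to finitely many strict inequalities between rational functions of the data, so an admissible $h$ can be computed.
\end{proof}

\begin{theorem}[Two parameters]\label{th:main}
Let $n=N=2$, $\mathcal P=[-\frac14,\frac14]^2$ and $\nu=1$. No algorithm decides, given a matrix $A$ whose entries are rational splines, whether \eqref{eq:sys} is exponentially stable over $\Pinf$. The same holds for asymptotic stability. Both statements remain true for the systems that satisfy $\|\Phi_\rho(t)\|\le K$ over $\Pinf$ and are exponentially stable for every rate bound $\nu<1$.
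\end{theorem}

\begin{proof}
Given a reversible machine, compute the data of Proposition~\ref{prop:sim} and let $\mathcal I=\bigcup_j\mu I_j$. We have $\mu\mathcal W\subset[0.390,0.394]$, and $1<3\gamma_jy<\frac65$ on this interval. Choose $C^1$ piecewise polynomials $\psi_j$ with rational data, values in $[0,1]$ and disjoint supports in $\mu\mathcal W$, such that $\psi_j=1$ on $\mu I_j$. Put
\[
\Lambda(y)=1+\sum_j\psi_j(y)(3\gamma_jy-1).
\]
Let $\Pi$ vanish on $\mathcal I$. On each component of $\mathbb R\setminus\mathcal I$, let $\Pi(y)$ be the product of the squared distances from $y$ to the finite endpoints of that component. Since $|t|^3=t(t_+^2-(-t)_+^2)$, the entries of \eqref{eq:A} are rational splines. They can be computed from the machine, because $\eps$ is a fixed rational number.

The substitution $y=\mu z$ turns \eqref{eq:rec} into \eqref{eq:z}. By Propositions~\ref{prop:family} and~\ref{prop:sim}, the system is exponentially stable if the machine is mortal, and it is not asymptotically stable if the machine is immortal. Theorem~\ref{th:KO} and Proposition~\ref{prop:family}(a) complete the proof.
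\end{proof}

\begin{remark}
Two states are needed. For $n=1$, stability means that $A(\theta)<0$ on $\mathcal P$. For rational splines, quantifier elimination decides this for every $N$.
\end{remark}

\subsection{Connection with dwell-time and periodic stability}\label{sec:conn}

We now allow the parameters to jump. The least dwell-time of the systems just constructed bounds the running time of the machine.

\begin{corollary}[Minimum dwell-time]\label{cor:dwell}
For the systems of Theorem~\ref{th:main}, it is undecidable whether $T_{\min}<\infty$. Moreover, no total computable function of the description of $A$ is an upper bound on $T_{\min}$ whenever $T_{\min}$ is finite.
\end{corollary}

\begin{proof}
The first statement follows from \eqref{eq:Tmin}. For the second, we show that $T_{\min}\ge m-2$ if the machine has a run of $m\ge3$ steps. A computable bound on $T_{\min}$ would then bound the runs of every mortal machine, and mortality would be decidable.

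The run gives a finite solution of \eqref{eq:rec} made of $m$ blocks. Each block follows a closed cycle of distinct nodes, so it contains both a descent and an ascent. We can therefore choose indices $j<k$ with
\[
y_{j-1}>y_j,\qquad y_{k+1}>y_k,\qquad k-j\ge(m-2)L .
\]
Perform the sweeps of $y_j,\dots,y_k$. Then perform those of the reversed solution $y_k,\dots,y_j$, and repeat, always alternating the direction of $r$.

By \eqref{eq:sweep}, the turning point between consecutive terms $y$ and $y'$ has $|r|=1-y-y'$ and $\chi(r)s=y-y'$. Passing to the reversed solution exchanges $y$ and $y'$. It only requires the jump $s\mapsto-s$, which leaves $\xi$ unchanged. The two jumps increase $U$ by $2\eps(y_{k+1}-y_k)$ and $2\eps(y_{j-1}-y_j)$, and $U$ is constant between jumps. So the solution does not tend to zero. Each sweep lasts at least $\frac25$ and $L\ge8$, so the jumps are more than $m-2$ apart.
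\end{proof}

The next result shows that Theorem~\ref{th:one} is sharp in the number of parameters.

\begin{corollary}[Periodic stability]\label{cor:periodic}
One of the systems of Theorem~\ref{th:main} is not asymptotically stable over $\Pinf$, although its solutions tend to zero for every periodic $\rho\in\Pinf$.
\end{corollary}

\begin{proof}
Suppose that the system of a machine has a solution that does not tend to zero for some periodic $\rho$. By \eqref{eq:loss}, $\int_0^\infty\ell<\infty$. Shifting by multiples of the period and passing to a limit gives a lossless motion on $\mathbb R$ with the same periodic parameter. Its sequence $(y_k)$ is periodic. Step 4 of Proposition~\ref{prop:sim} then gives a periodic sequence $(X_k)$ as in (F1).

The existence of such a periodic sequence implies immortality. It is also semidecidable, by enumerating finite words of types and solving rational linear programs. If every immortal machine had one, then both mortality and immortality would be semidecidable, contrary to Theorem~\ref{th:KO}. An immortal machine without one gives the required system.
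\end{proof}

\subsection{Computational considerations}\label{sec:comp}

The sum of squares programs of \cite{BK} take polynomial data. Additional parameters remove the pieces and the denominators without adding states.

\begin{theorem}[Polynomial dependence]\label{th:poly}
Let $n=2$ and $\nu=1$. No algorithm decides, given $N$, a box $\mathcal P\subset\mathbb R^N$ with rational vertices and a polynomial matrix $A$ with rational coefficients, whether \eqref{eq:sys} is exponentially stable over $\Pinf$. Equivalently, none decides whether $T_{\min}<\infty$.
\end{theorem}

\begin{proof}
Let $\mathcal P_0=[-\frac14,\frac14]^2$. We claim that, for each rational spline $f$ on $\mathcal P_0$, one can compute a rational box $Z$, polynomials $F,P$ with rational coefficients and a Lipschitz map $\zeta:\mathcal P_0\to Z$ such that
\begin{equation}\label{eq:lift}
|F(\theta,z)-f(\theta)|\le P(\theta,z)\ \text{ on }\mathcal P_0\times Z,\qquad P(\theta,\zeta(\theta))=0 .
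\end{equation}
We argue by induction on the expression. For polynomials, take $P=0$. For a sum or a product, combine the two polynomials $F$ in the same way and take a large multiple of the sum of the two polynomials $P$. For the other operations, introduce new variables $u,v\ge0$ and use
\[
\frac1f-u(2-fu)=\frac{(1-fu)^2}f,\qquad
0\le f_+^2-(2uf-u^2)\le(f+v-u)^2+2uv .
\]
The inequalities follow from $2uf-u^2\le f_+^2\le(f+v)^2$. The right sides vanish at $u=1/f$ and at $(u,v)=(f_+,(-f)_+)$, respectively, and we choose the new intervals to contain these values. Bound the factor $1/f$ on the right by a constant. Then replace $f$ by $F$ in the approximations $u(2-fu)$ and $2uf-u^2$ and in the error bounds. This changes them by at most a constant times $P$, which we add to the error bound. All the constants, including the Lipschitz constant of $\zeta$, can be bounded by quantifier elimination. This proves the claim.

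Apply the claim to the entries of a matrix $A$ from the proof of Theorem~\ref{th:main}. We obtain a polynomial matrix $F$ with $\|F-A\|\le P$ and $P(\theta,\zeta(\theta))=0$. Rescale $z$ so that $\zeta$ is $1$-Lipschitz in the maximum norm, and define
\[
\hat A=F-2KPI\qquad\text{on }\mathcal P_0\times Z .
\]
An admissible $\rho$ lifts to the admissible trajectory $(\rho,\zeta(\rho))$, along which $\hat A=A$. So exponential stability of $\hat A$ implies that of $A$.

Conversely, let $A$ be exponentially stable. Its transition matrices are also bounded by $K$, so they are bounded by $2Ke^{-\alpha t}$ over every interval of length $t$, for some $\alpha>0$. By Gr\"onwall's inequality, the transition matrix of $F$ along any admissible $(\rho,z)$ is bounded by $2K\exp(-\alpha t+2K\int_0^tP)$. The scalar term in $\hat A$ cancels the integral, so $\hat A$ is exponentially stable. The result follows from Theorem~\ref{th:main} and \eqref{eq:Tmin}.
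\end{proof}

\begin{remark}
The feasibility of a sum of squares program of fixed degree with rational data is decidable, even when $\bar T$ is left free. Consider any computable hierarchy of decidable sufficient conditions for $T_{\min}<\infty$, based on quadratic Lyapunov functions or not. By Theorem~\ref{th:poly}, either the hierarchy misses some polynomial second-order system with $T_{\min}<\infty$, or the level that it needs has no computable bound in terms of the data.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Example 1}

The first example of \cite{BK}, taken from \cite{Xie}, is the oscillator
\[
\ddot x_1+\dot x_1+(2+\rho)x_1=0,\qquad\rho\in[0,\bar\rho],\qquad|\dot\rho|\le\nu .
\]
Here $\det[x,A(\rho)x]=-(2+\rho)x_1^2-x_1x_2-x_2^2<0$, so the state always turns clockwise. The solution of Theorem~\ref{th:one} therefore makes exactly one half-turn per period, and we may start it where $x_1=0$.

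Take $x_1(0)=0$ and $\dot x_1(0)=1$, and let $L$ be the next zero of $x_1$. By \eqref{eq:Tmin}, some minimum dwell-time ensures exponential stability if and only if $|\dot x_1(L)|<1$ for every $\rho\in\Pinf$ with $\rho(L)=\rho(0)$. Sturm comparison applied to $e^{t/2}x_1$ gives $L\le2\pi/\sqrt7$. The exact condition is thus an optimal control problem on a horizon shorter than $2.38$.

\subsection{Example 2}

Consider \eqref{eq:A} with $\Lambda(y)=3y$ on $[\frac38,\frac25]$, so that the right side of \eqref{eq:rec} is $\mu y_k$. If $\mathcal I=[0.39,0.4]$, the recurrence has the constant solution $\mu/4=0.3921\ldots$ The system is then not asymptotically stable: a nondecaying solution is obtained when the parameter runs counterclockwise at full speed around the square $|r|+|s|=1-\mu/2$.

If instead $\mathcal I=[0.397,0.4]$, the left side of \eqref{eq:rec} exceeds $0.630$ and the right side is below $0.628$. The system is then exponentially stable over $\Pinf$. Both systems have uniformly bounded solutions, and both are exponentially stable under every smaller rate bound.

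\section{Conclusion}

For second-order LPV systems with one continuous rate-bounded parameter in an interval, a periodic trajectory attains the worst growth rate. With two parameters and piecewise rational data, the worst-case trajectories can simulate any reversible Turing machine. Stability is then undecidable, and the least dwell-time between jumps has no computable upper bound. No terminating stability test can therefore be exact on this class. Decidability for second-order systems with one parameter, with affine dependence on a box, or with a prescribed finite dwell-time is left open.

\begin{thebibliography}{99}

\bibitem{Shamma}
J.~S. Shamma and M.~Athans.
Gain scheduling: potential hazards and possible remedies.
{\em IEEE Control Systems Magazine}, 12(3):101--107, 1992.

\bibitem{Wu}
F.~Wu.
{\em Control of linear parameter varying systems}.
PhD thesis, University of California, Berkeley, 1995.

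\bibitem{Briat15}
C.~Briat.
Stability analysis and control of LPV systems with piecewise constant parameters.
{\em Systems \& Control Letters}, 82:10--17, 2015.

\bibitem{BK}
C.~Briat and M.~Khammash.
Stability analysis of LPV systems with piecewise differentiable parameters.
arXiv:1703.02912, 2017.

\bibitem{PR}
E.~S. Pyatnitskiy and L.~B. Rapoport.
Criteria of asymptotic stability of differential inclusions and periodic motions of time-varying nonlinear control systems.
{\em IEEE Transactions on Circuits and Systems I}, 43(3):219--229, 1996.

\bibitem{Boscain}
U.~Boscain.
Stability of planar switched systems: the linear single input case.
{\em SIAM Journal on Control and Optimization}, 41(1):89--112, 2002.

\bibitem{ML}
M.~Margaliot and G.~Langholz.
Necessary and sufficient conditions for absolute stability: the case of second-order systems.
{\em IEEE Transactions on Circuits and Systems I}, 50(2):227--234, 2003.

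\bibitem{BM}
J.~Bochi and I.~D. Morris.
A Poincar\'e--Bendixson theorem for Bebutov shifts and applications to switched systems.
arXiv:2601.05863, 2026.

\bibitem{Wirth}
F.~Wirth.
A converse Lyapunov theorem for linear parameter-varying and linear switching systems.
{\em SIAM Journal on Control and Optimization}, 44(1):210--239, 2005.

\bibitem{BT}
V.~D. Blondel and J.~N. Tsitsiklis.
The boundedness of all products of a pair of matrices is undecidable.
{\em Systems \& Control Letters}, 41(2):135--140, 2000.

\bibitem{Unif}
Uniform stability of continuous-time switched linear systems is undecidable.
Preprint, arXiv:2612.44214.

\bibitem{BBKPT}
V.~D. Blondel, O.~Bournez, P.~Koiran, C.~H. Papadimitriou, and J.~N. Tsitsiklis.
Deciding stability and mortality of piecewise affine dynamical systems.
{\em Theoretical Computer Science}, 255:687--696, 2001.

\bibitem{Korda}
M.~Korda.
Lyapunov stability of polynomial vector fields is undecidable.
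arXiv:2609.22058, 2026.

\bibitem{SLL}
I.~O. Shevchenko, J.~Liu, and X.~Liu.
Global asymptotic stability of homogeneous polynomial vector fields is undecidable.
arXiv:2610.12434, 2026.

\bibitem{Moore}
C.~Moore.
Generalized shifts: unpredictability and undecidability in dynamical systems.
{\em Nonlinearity}, 4(2):199--230, 1991.

\bibitem{AMP}
E.~Asarin, O.~Maler, and A.~Pnueli.
Reachability analysis of dynamical systems having piecewise-constant derivatives.
{\em Theoretical Computer Science}, 138(1):35--65, 1995.

\bibitem{Hooper}
P.~K. Hooper.
The undecidability of the Turing machine immortality problem.
{\em Journal of Symbolic Logic}, 31(2):219--234, 1966.

\bibitem{KO}
J.~Kari and N.~Ollinger.
Periodicity and immortality in reversible computing.
In {\em Mathematical Foundations of Computer Science}, LNCS 5162, pages 419--430. Springer, 2008.

\bibitem{Xie}
L.~Xie, S.~Shishkin, and M.~Fu.
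Piecewise Lyapunov functions for robust stability of linear time-varying systems.
{\em Systems \& Control Letters}, 31(3):165--171, 1997.

\end{thebibliography}

\end{document}
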